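# The Price of a True Shape Restriction in Spline Smoothing

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A smoothing spline with a penalty on the $k$th derivative can be computed with or without a constraint $m^{(r)}\ge0$ that the regression function satisfies. We compare the two risks at every such function. The loss is squared error at quasi-uniform design points, and the effective number $\nu$ of degrees of freedom must not be too large relative to the sample size. There are three main results: (1) the ratio of constrained to unconstrained risk is uniformly bounded if and only if $r>k$ or $(k,r)$ is one of $(1,0)$, $(1,1)$, $(2,2)$; (2) for all other pairs we find the exact order of the largest ratio; for cubic splines it is bounded under convexity, of order $\nu^{3/7}$ under monotonicity, and infinite under positivity; (3) for these other pairs and Gaussian errors, there are regression functions, depending on the sample size, at which the constrained spline loses a power of the sample size however its penalty weight is chosen.

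Key words: convexity, monotonicity, oracle inequalities, risk comparison, shape restrictions, smoothing splines

## 1. Introduction

This paper asks whether correct information on the shape of a regression function can make a smoothing spline worse. The information is the sign of the $r$th derivative, so that $r=0,1,2$ correspond to positivity, monotonicity and convexity.

Utreras (1985) and Mammen & Thomas-Agnan (1999) showed that constrained smoothing splines attain optimal rates over Sobolev classes. Related bounds under source conditions are in Neubauer (1988), and local asymptotics for a monotone spline are in Pal & Woodroofe (2007). Mammen & Thomas-Agnan also showed that the constrained spline is a projection of the unconstrained one; see also Delecroix *et al.* (1996) and Mammen *et al.* (2001).

A projection moves an estimate closer to every function that obeys the constraint. For this reason constraints never increase the empirical error of a regression spline with given knots (for such estimates see Meyer, 2008). The projection that defines the constrained smoothing spline, however, uses a Sobolev norm, and accuracy is not measured in that norm. To our knowledge, its effect on the risk at an arbitrary regression function has not been determined. The risk reversal of Al-Ghattas (2026) is a different phenomenon, which concerns Euclidean projections onto two nested sets.

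The observations are
$$Y_i=m_0(x_i)+\epsilon_i,\qquad i=1,\dots,n,$$
where $n\ge k$ and the errors are uncorrelated with mean $0$ and variance $\sigma^2>0$. With $x_0=0$ and $x_{n+1}=1$, we assume throughout that for a constant $Q$
$$1/(Qn)\le x_{i+1}-x_i\le Q/n,\qquad 0\le i\le n. \tag{1}$$

Let $\mathcal C_r$ be the cone of functions on $(0,1)$ that are nonnegative ($r=0$), are nondecreasing ($r=1$), or have a convex derivative of order $r-2$ ($r\ge2$). For $k\ge1$ let $\mathcal H_k$ be the Sobolev space of functions with $J(m)=\int (m^{(k)})^2<\infty$. Put
$$\|m\|_n^2=\frac1n\sum_{i=1}^n m(x_i)^2,\qquad \|m\|_\lambda^2=\|m\|_n^2+\lambda J(m).$$
The smoothing spline $\hat m^S_\lambda$ minimizes $\|Y-m\|_n^2+\lambda J(m)$ over $\mathcal H_k$. The constrained spline $\hat m^{CS}_\lambda$ minimizes it over $\mathcal H_k\cap\mathcal C_r$. If $P_\lambda$ is the projection onto this cone in the norm $\|\cdot\|_\lambda$, then
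$$\hat m^{CS}_\lambda=P_\lambda\hat m^S_\lambda \tag{2}$$
by prop. 5 of Mammen & Thomas-Agnan (1999). The two risks are
$$R^S(\lambda,m_0)=E\|\hat m^S_\lambda-m_0\|_n^2,\qquad R^{CS}(\lambda,m_0)=E\|\hat m^{CS}_\lambda-m_0\|_n^2 .$$
We study the *price* of the constraint,
$$\Pi(\lambda)=\sup_{m_0\in\mathcal C_r}\frac{R^{CS}(\lambda,m_0)}{R^S(\lambda,m_0)} .$$
The supremum places no bound on the size or the smoothness of $m_0$.

Section 2 says for which $k$ and $r$ the price is bounded, and gives its order when it is not. Section 3 examines whether other penalty weights can remove the loss. All proofs are in section 4.

## 2. Comparison of risks

For $0<\lambda\le1$ put
$$h=\lambda^{1/(2k)},\qquad \nu=1/h,\qquad \delta=\lambda^{2/(2r+5)} .$$
Thus $h$ is the bandwidth of the spline and $\nu$ is the order of its degrees of freedom. Unless stated otherwise, $c$, $C$ and $C_0$ are positive constants that depend only on $k$, $r$ and $Q$. The constant $C_0$ is taken sufficiently large.

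Call $(k,r)$ *safe* if $r>k$ or $(k,r)\in\{(1,0),(1,1),(2,2)\}$. The *unsafe* pairs are then those with $r\le\min(k,2k-3)$. For them $\delta/h\to0$ as $\nu\to\infty$.

**Theorem 1**

*Assume (1), $0<\lambda\le1$ and $n\ge C_0\nu$.*

*(i) If $(k,r)$ is safe, then $\Pi(\lambda)\le C$.*

*(ii) Let $(k,r)$ be unsafe with $r\in\{k-1,k\}$. If $\nu\ge C_0$ and $n\delta\ge C_0$, then*
$$c\,\nu^{\gamma}\le\Pi(\lambda)\le C\nu^{\gamma},\qquad \gamma=\frac{(2k-1)(4k-2r-5)}{2r+5}.$$

*(iii) If $r\le k-2$, then $\Pi(\lambda)=\infty$.*

For large $n$ the conditions hold whenever $n^{1/(4k+1)}\le\nu\le n^{1/(2k+1)}$, which covers the usual choices of $\lambda$. The first cases are as follows.

| | $r=0$ | $r=1$ | $r=2$ | $r=3$ | $r\ge4$ |
|---|---|---|---|---|---|
| $k=1$ (linear) | bounded | bounded | bounded | bounded | bounded |
| $k=2$ (cubic) | $\infty$ | $\nu^{3/7}$ | bounded | bounded | bounded |
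| $k=3$ (quintic) | $\infty$ | $\infty$ | $\nu^{5/3}$ | $\nu^{5/11}$ | bounded |

By part (i), the convex cubic spline inherits every risk bound of the ordinary cubic spline at every convex function. This includes functions with kinks and functions that are unbounded near the end points. The comparison extends to optimally tuned estimates.

**Corollary 1**

*If $(k,r)$ is safe and $n\ge C_0$, then for all $m_0\in\mathcal C_r$*
$$\inf_{\lambda>0}R^{CS}(\lambda,m_0)\le C\inf_{\lambda>0}R^S(\lambda,m_0).$$

The exponent $3/7$ arises as follows. Take a very smooth function whose slope dips to $-\delta^2$ on an interval of length $2\delta$. A local change of $L_2$-size $\delta^{7/2}=\lambda$ turns it into a monotone function $m_0$, at which the unconstrained cubic spline has bias $O(\lambda)$. The projection (2) has to raise the slope by $\delta^2$, and the penalty spreads this correction over a whole bandwidth. The resulting squared bias is $\delta^4h^3=\lambda^2\nu^{3/7}$.

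Under convexity no such dip occurs, because the second derivative of the noise-free cubic spline is locally almost linear. For $r>k$ the reason is different: the boundary bias of the unconstrained spline controls the mass of $m_0^{(r)}$.

With Gaussian errors the loss is always due to bias.

**Proposition 1**

*For i.i.d. Gaussian errors and all $k$, $r$, $\lambda>0$ and $m_0$,*
$$E\|\hat m^{CS}_\lambda-E\hat m^{CS}_\lambda\|_n^2\le E\|\hat m^{S}_\lambda-E\hat m^{S}_\lambda\|_n^2 .$$

A bounded price does not mean that the two estimates are equivalent. Mammen & Thomas-Agnan (1999) proved that they differ to first order when $k=r=2$, and conjectured the same for all $k=r$. Under (1) this has a short proof.

**Proposition 2**

*Let $k=r$, fix $m_0\in\mathcal H_k\cap\mathcal C_k$, and let the errors be i.i.d. Gaussian. If $\lambda$ is deterministic and of order $n^{-2k/(2k+1)}$, then for some $a>0$*
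$$\liminf_{n\to\infty}P\big(\|\hat m^{CS}_\lambda-\hat m^S_\lambda\|_n>a\,n^{-k/(2k+1)}\big)>0 .$$

## 3. Modifications of the penalty weight

Theorem 1 uses the same weight for both estimates. We now allow the constrained spline any weight $\mu$, even one that depends on the data and on $m_0$. For unsafe pairs put
$$\alpha=\min(2r+1,\,2k-1),\qquad \gamma^*=\frac{\alpha}{\alpha+1}\cdot\frac{4k-2r-5}{2r+5}>0 .$$
If $r\in\{k-1,k\}$, then $\gamma^*=\gamma/(2k)$.

**Theorem 2**

*Let $(k,r)$ be unsafe and let the errors be i.i.d. Gaussian. Assume (1), $\nu\ge C_0$ and $C_0/\delta\le n\le\nu^{4k+1}$. Then there is an infinitely differentiable $m_0\in\mathcal C_r$, depending on $n$, $\lambda$ and $\sigma$, such that*
$$P\Big(\inf_{\mu>0}\|\hat m^{CS}_\mu-m_0\|_n^2\ge c\,\nu^{\gamma^*}R^S(\lambda,m_0)\Big)\ge\frac12 .$$
*If $\nu=n^{1/(4k+1)}$, then $m_0$ and its first $r+2$ derivatives are bounded by $C\sigma$.*

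Corollary 1 therefore fails for every unsafe pair. For example, a fixed Sobolev ball contains monotone functions at which the cubic spline has risk of order $n^{-8/9}$, while the monotone cubic spline, however tuned, is worse by a factor of at least $cn^{1/84}$. The exponent is small, and we make no claim about the size of the effect at moderate $n$.

For monotone cubic and convex quintic splines, the exponent $\gamma^*$ is exact. In these two cases the loss can also be removed by keeping $\lambda$ in the smoothing step of (2) and lowering the weight in the projection only.

**Theorem 3**

*Let $(k,r)$ be $(2,1)$ or $(3,2)$, and assume (1), $\nu\ge C_0$ and $n\delta\ge C_0$.*

*(i) For all $m_0\in\mathcal C_r$, $\ \inf_{\mu>0}R^{CS}(\mu,m_0)\le C\nu^{\gamma^*}R^S(\lambda,m_0)$.*

*(ii) If $\mu=\ell^{2k}$ with $\delta\le\ell\le h$, then*
$$\sup_{m_0\in\mathcal C_r}\frac{E\|P_\mu\hat m^S_\lambda-m_0\|_n^2}{R^S(\lambda,m_0)}\le C(\ell/\delta)^{2k-1}.$$
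*If also $\ell\ge C_0\delta$, the supremum is at least $c(\ell/\delta)^{2k-1}$.*

For the monotone cubic spline, projection with weight $\mu=\lambda^{8/7}$ thus has a bounded price, and no weight $\mu\le\lambda$ of larger order does.

## 4. Proofs

We write $\|\cdot\|$ for the $L_2$ norm, $f_\pm$ for positive and negative parts, and $\ell=\mu^{1/(2k)}$. The spline $S_\lambda y$ for data $y$ is characterized by
$$\langle S_\lambda y,v\rangle_\lambda=\langle y,v\rangle_n,\qquad v\in\mathcal H_k. \tag{3}$$

We use two standard consequences of (1), see Utreras (1988). The first is
$$\|v\|\le C(\|v\|_n+n^{-k}\|v^{(k)}\|),\qquad v\in\mathcal H_k. \tag{4}$$
The second is that the smoother matrix has eigenvalues $(1+\lambda\tau_j)^{-1}$, where $\tau_j=0$ for $j\le k$ and $cj^{2k}\le\tau_j\le Cj^{2k}$ for $k<j\le n$. Hence $\operatorname{tr}S_\lambda$ and $\operatorname{tr}S_\lambda^2$ lie between $c\nu$ and $C\nu$ when $1\le\nu\le n$.

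Put $b(\lambda)=\|S_\lambda m_0-m_0\|_n$ and $b^{CS}(\lambda)=\|P_\lambda S_\lambda m_0-m_0\|_n$. These are residual norms of penalized fits, so they are nondecreasing in $\lambda$. Since $P_\lambda$ is nonexpansive,
$$R^S(\lambda,m_0)=b(\lambda)^2+\frac{\sigma^2}{n}\operatorname{tr}S_\lambda^2,\qquad
\big|\,\|\hat m^{CS}_\lambda-m_0\|_n-b^{CS}(\lambda)\big|\le\|S_\lambda\epsilon\|_\lambda . \tag{5}$$
Here $\|S_\lambda\epsilon\|_\lambda^2=\langle\epsilon,S_\lambda\epsilon\rangle_n$ is nonincreasing in $\lambda$ and has mean $\sigma^2n^{-1}\operatorname{tr}S_\lambda$.

*Proof of theorem 1.* We need two deterministic lemmas, which are proved afterwards.

**Lemma 1**

*Let $m_0\in\mathcal C_r$, $0<\mu\le\lambda\le1$, $n\ell\ge C_0$ and $g=S_\lambda m_0$. If $(k,r)$ is safe, then $\|P_\mu g-g\|_n\le Cb(\lambda)$. If it is unsafe, $r\ge k-1$ and $n\delta\ge C_0$, then*
$$\|P_\mu g-g\|_n^2\le Cb(\lambda)^2\{(\ell/\delta)^{2k-1}+\ell^{-\gamma'}\},$$
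*where $\gamma'=(2r-4)_+/5$ for $r=k$ and $\gamma'=3(2r-4)_+/7$ for $r=k-1$.*

**Lemma 2**

*Let $(k,r)$ be unsafe, $\nu\ge C_0$ and $n\delta\ge C_0$. There are smooth functions $g_0$ and $m_0$, with $m_0\in\mathcal C_r$, such that*
$$\|m_0-g_0\|_n+\|S_\mu m_0-g_0\|_\mu\le C\lambda\qquad\text{for }0<\mu\le\lambda, \tag{6}$$
$$\|P_\mu g_0-g_0\|_n^2\ge c\lambda^2(\ell/\delta)^\alpha\qquad\text{for }C\delta\le\ell\le h. \tag{7}$$

Note that $(h/\delta)^{2k-1}=\nu^\gamma$. Also $\gamma'\le\gamma$. This is trivial for $r\le2$. For $r\ge3$ it follows from $\gamma\ge5(2r-5)/11$ if $r=k$, and from $\gamma\ge7(2r-1)/11$ if $r=k-1$. The upper bounds in (i) and (ii) now follow from (5) and lemma 1 with $\mu=\lambda$.

Replacing $m_0$ by $Mm_0$ in (5) and letting $M\to\infty$ gives $\Pi(\lambda)\ge\{b^{CS}(\lambda)/b(\lambda)\}^2$ whenever $b^{CS}(\lambda)>0$. The function of lemma 2 has $b(\lambda)\le C\lambda$ and, by (6) and (7),
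$$b^{CS}(\mu)^2\ge c\lambda^2(\ell/\delta)^\alpha\qquad\text{for }C\delta\le\ell\le h. \tag{8}$$
Taking $\ell=h$ completes (ii).

For (iii) let $p$ be a polynomial with $p^{(r)}(x)=x-x_1/2$. Let $m_0=p$ on $[x_1/2,1]$, with $m_0^{(r)}=(p^{(r)})_+$. As $\deg p<k$, we have $S_\lambda m_0=p$ and $b(\lambda)=0$. Suppose that $b^{CS}(\lambda)=0$. Then $q=P_\lambda p$ equals $p$ at the design points, and $\langle p-q,q\rangle_\lambda=0$ gives $J(q)=0$. Hence $q=p$, which is impossible because $p\notin\mathcal C_r$. So $\Pi(\lambda)=\infty$. ∎

The proof of lemma 1 needs a local inequality. Stretch $[0,1]$ to $[0,N]$, where $N\ge1$. For $A\subset[0,N]$ put $|v|_A^2=(N/n)\sum_{Nx_i\in A}v(Nx_i)^2$.

**Lemma 3**

*Let $r\ge1$, $m\in\mathcal C_r$, and let $g$ be $r$ times continuously differentiable. Let $A$ be a closed interval of length $s\ge CN/n$ with $|m-g|_A\le\beta$.*

*(a) We have $\max_Ag^{(r)}\ge-C\beta s^{-r-1/2}$.*

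*(b) If $g^{(r)}\le F$ on $A$, where $F\ge0$, then at the midpoint $x$ of $A$*
$$|(m-g)^{(i)}(x)|\le C(\beta s^{-i-1/2}+Fs^{r-i}),\qquad 0\le i<r .$$
*Either one-sided version of $m^{(r-1)}$ may be used.*

*Proof of lemma 3.* By (1), every subinterval of $A$ whose length is a fixed fraction of $s$ contains a design point at which $|m-g|\le C\beta s^{-1/2}$.

For (a), take $r+1$ such points at mutual distances at least $cs$. The $r$th divided difference of $m$ at these points is nonnegative. That of $g$ is a value of $g^{(r)}/r!$, and that of $m-g$ is at most $C\beta s^{-r-1/2}$.

For (b), note that $w=m-g+F(\cdot-x)^r/r!$ has nondecreasing $w^{(r-1)}$ on $A$. In each third of $A$ choose $r$ points as above. At these points $|w|\le\eta:=C(\beta s^{-1/2}+Fs^r)$. A divided difference of order $i$ is an average of $w^{(i)}/i!$. The two outer groups of points and monotonicity therefore give $|w^{(r-1)}|\le C\eta s^{1-r}$ on the middle third. For $i<r-1$, the middle group shows that $|w^{(i)}|\le C\eta s^{-i}$ somewhere in that third. Integration and downward induction extend this bound to the whole third. Finally, $w^{(i)}(x)=(m-g)^{(i)}(x)$ for $i<r$. ∎

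*Proof of lemma 1.* The division into cells with large and small derivative in step 4 follows an idea from monotone approximation, see DeVore (1977).

*Step 1: $k=1$ and $r\le1$.* Let $d_i$ be the slope of $g$ on $[x_i,x_{i+1}]$. Then $d_0=d_n=0$ and $n\lambda(d_i-d_{i-1})=(g-m_0)(x_i)$. At a design point where $g$ is minimal this gives $g\ge m_0$, so positivity is preserved. If the smallest slope $d_i$ were negative, it would give $g(x_i)\le m_0(x_i)$ and $g(x_{i+1})\ge m_0(x_{i+1})$, which is impossible for nondecreasing $m_0$. Thus $P_\mu g=g$.

*Step 2: rescaling.* In all other cases $r\ge1$. Take $N=\max(3,\lceil1/\ell\rceil)$ and regard all functions, and $J$, as defined on $[0,N]$. Then $P_\mu g-g$ minimizes
$$|v|_{[0,N]}^2+\mu N^{2k}J(v)\quad\text{subject to }g+v\in\mathcal C_r, \tag{9}$$
and $1\le\mu N^{2k}\le3^{2k}$.

By (3), $g$ is a spline of degree $2k-1$ and class $C^{2k-2}$, and its two end pieces have degree less than $k$. The jump of $g^{(2k-1)}$ at $Nx_i$ has absolute value
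$$(\lambda N^{2k})^{-1}(N/n)\,|(m_0-g)(Nx_i)|, \tag{10}$$
where $\lambda N^{2k}\ge1$. Define
$$I_j=[j-1,j],\qquad I_j^*=[j-3,j+2]\cap[0,N],\qquad \beta_j=C\max_i2^{-|i-j|}|m_0-g|_{I_i^*},$$
and $B^2=\sum\beta_j^2$. Then $\beta_{j\pm1}\le2\beta_j$ and $Nb(\lambda)^2\le B^2\le CNb(\lambda)^2$.

Let $\pi_j$ be one of the polynomial pieces of $g$ on $I_j^*$. We take an end piece if $I_j^*$ contains $0$ or $N$. By (10) and Taylor's formula,
$$|(g-\pi_j)^{(i)}|\le\beta_j\quad\text{on }I_j^*,\qquad 0\le i<2k. \tag{11}$$

Let $\bar m$ equal $m_0$ on $(1/2,N-1/2)$, continued at both ends by Taylor polynomials of degree $r-1$. Then $\bar m^{(r)}$ is a finite nonnegative measure. Put $u=\bar m-g$.

*Step 3: $r>k$.* Here $\pi_1^{(r-1)}=\pi_N^{(r-1)}=0$. Apply lemma 3(b) with $F=0$ to $m_0$ and $\pi_1$ on $I_1$, and to $m_0$ and $\pi_N$ on $I_N$. This bounds $|m_0^{(r-1)}|$ by $CB$ at $1/2$ and at $N-1/2$. Hence the masses $\rho_j=\bar m^{(r)}(I_j)$ satisfy $\sum\rho_j\le CB$.

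On $I_j$, $\bar m$ differs from a polynomial $\tilde\pi_j$ of degree less than $r$ by at most $\rho_j$, and so do its derivatives up to order $r-1\ge k$. The empirical norm of $\tilde\pi_j-\pi_j$ on $I_j\cap(1/2,N-1/2)$ is then at most $C(\rho_j+\beta_j)$. By equivalence of norms for polynomials of bounded degree, all its derivatives on $I_j$ obey the same bound. With (11) we get $|u|_{[0,N]}^2+J(u)\le CB^2$. As $u$ is admissible in (9), the claim follows.

*Step 4: an admissible correction.* From now on $k\ge2$ and $r\in\{k-1,k\}$. Put $f=g^{(r)}$ and $H^2=\sum\eta_j^2$, where
$$\eta_j=\sup_{I_j}f_-\ \text{ if }r=k-1,\qquad \eta_j=\int_{I_j}f_-\ \text{ if }r=k .$$
We show that for $0<t\le1$
$$|P_\mu g-g|_{[0,N]}^2\le C\{H^2+B^2(t^4N^{2r-4}+t^{-2(k-r)-1})\}. \tag{12}$$

Let $\theta\in(0,1)$ be a small constant. Put $K=\theta^{-r-3/2}$, $F_j=\sup_{I_j}|f|$ and $G_j=\max(F_j,K\beta_j)$. By (11) and equivalence of norms, $|f|+|f'|\le CG_j$ on $I_j^*$. Lemma 3 on intervals of length $\theta$ now gives
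$$f_-\le C\theta G_j\ \text{ on }I_j^*,\qquad |u^{(i)}|\le C\theta G_j\ \text{ on }[j-2,j+1]\cap(\tfrac12,N-\tfrac12),\quad i<r, \tag{13}$$
with $C$ independent of $\theta$.

Call $I_j$ *rich* if $F_j>K\beta_j$, and *flat* otherwise. For small $\theta$, (13) and the bound on $f'$ show that a rich cell contains an interval $R_j$ on which $f\ge F_j/2$. Its length is a constant independent of $\theta$. On a flat cell,
$$|u^{(i)}|\le CK\beta_j\quad(i<r),\qquad \bar m^{(r)}(I_j)\le CK\beta_j . \tag{14}$$
This follows from (13) and from $u^{(r)}=-f$ on the two outer half cells.

Fix a smooth $\omega$ with values in $[0,1]$, equal to $1$ on $[-1,0]$ and supported in $[-5/4,1/4]$. Put $\chi=\prod_{j\text{ rich}}\{1-\omega(\cdot-j)\}$ and $\rho=\chi\bar m^{(r)}\ge0$. By Leibniz's rule,
$$(\chi u)^{(r)}=\rho-\chi f+\Gamma,\qquad \Gamma=\sum_{i<r}\binom ri\chi^{(r-i)}u^{(i)} .$$
Define $e\ge f_-$ by $e=f_-$ if $r=k$, and by $e=\sum_j\eta_j\omega(\cdot-j)$ if $r=k-1$.

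For rich $j$, let $A_j$ be $I_j$ together with the adjacent quarter of each flat neighbour. These intervals have disjoint interiors and cover the supports of $1-\chi$ and $\Gamma$. Moreover, $\Gamma$ vanishes outside the added quarters. Let $d_j$ be the restriction of $(1-\chi)e-\Gamma$ to $A_j$. By (13) and (14) respectively,
$$\int|d_j|\le C\theta F_j,\qquad \int|d_j|\le C(\eta_{j-1}+\eta_j+\eta_{j+1}+K\beta_j). \tag{15}$$

Choose a smooth $\kappa_j$, supported in $R_j$, with the same moments of orders $0,\dots,r-1$ as $d_j$. A fixed system of bump functions dual to the monomials gives $|\kappa_j|+|\kappa_j'|\le C\int|d_j|$. We now fix $\theta$ so small that $|\kappa_j|\le F_j/2$, and absorb $K$ into the constants. The $r$-fold integral $w_j$ of $d_j-\kappa_j$ vanishes outside $A_j$ and is bounded by $C\int|d_j|$.

Next let $\phi_t=t^{-1}\phi(\cdot/t)$, where $\phi$ is a smooth even probability density supported in $[-1,1]$. Put $\tilde\rho=\rho*\phi_t$, and let $z$ be the $r$-fold integral of $\tilde\rho-\rho$ from $-\infty$. By (14), $\sum\rho(I_j)^2\le CB^2$. Therefore
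$$\|\tilde\rho^{(k-r)}\|^2\le CB^2t^{-2(k-r)-1}.$$
Consider $\phi_t$ minus the unit mass at $0$. Its first two integrals are bounded and vanish outside $[-t,t]$, and its third integral is bounded by $t^2$. For $r\le2$ this gives $|z|\le C\rho(I_j^*)$ on $I_j$. For $r\ge3$ it gives $|z|\le Ct^2N^{r-3}\rho([0,N])\le Ct^2N^{r-5/2}B$.

Now take $v=\chi u+\sum w_j+z$. Then
$$v^{(r)}=\tilde\rho-\chi f+(1-\chi)e-\sum\kappa_j,\qquad f+v^{(r)}=\tilde\rho+(1-\chi)(f+e)-\sum\kappa_j\ge0 .$$
So $v$ lies in $\mathcal H_k$ and is admissible. By (14), (15) and the bounds on $z$,
$$|v|_{[0,N]}^2\le C(H^2+B^2+B^2t^4N^{2r-4}).$$

Recall that $\chi$ vanishes on rich cells, and that $|f|+|f'|\le C\beta_j$ on $I_j^*$ if $I_j$ is flat. For $r=k-1$ this gives $J(v)\le C(H^2+B^2t^{-3})$, and (12) follows from (9).

For $r=k$ we have $v^{(k)}=f_-+(\tilde\rho-\chi f_+-\sum\kappa_j)$. The function $f_-$ is orthogonal to $\chi f_+$ and to all $\kappa_j$, and $\int f_-\tilde\rho\le C\sum_{j\text{ flat}}\beta_j\rho(I_j)\le CB^2$. Thus
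$$J(v)\le\|f_-\|^2+C(H^2+B^2/t).$$
Every admissible function has $J\ge\|f_-\|^2$. This term therefore cancels when the minimizer of (9) is compared with $v$, and (12) follows again.

With $t=N^{-(2r-4)_+/(2k-2r+5)}$, the right side of (12) is at most $C(H^2+B^2N^{\gamma'})$.

*Step 5: the size of $H$.* If $I_j^*$ contains $0$ or $N$, then $\pi_j^{(r)}$ is constant, and (11) and lemma 3(a) give $f\ge-C\beta_j$ on $I_j$. For every other $j$, lemma 3(a) gives points $y_j^\pm\in I_{j\pm1}$ with $f(y_j^\pm)\ge-C_1\beta_j$. If $(k,r)=(2,2)$, then $\pi_j^{(r)}$ is linear, so again $f\ge-C\beta_j$ on $I_j$. Hence $H\le CB$, which settles the last safe pair.

Now let $r\le2k-3$, so that $f'$ is continuous and $f''$ has bounded variation. Put $d=\min(1,N\delta)$. All derivatives of $g$ of order at least $k$ vanish near $0$. Repeated integration of (10) therefore gives
$$\operatorname{TV}(f'')\le N^{2k-r-3}\operatorname{TV}(g^{(2k-1)})\le\lambda^{-1}N^{-r-2}b(\lambda)\le d^{-r-5/2}B. \tag{16}$$

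Among the indices for which $y_j^\pm$ were defined, call $j$ *critical* if $\min_{I_j}f<-C_1\beta_j$. For such $j$ the minimum of $f$ over $[y_j^-,y_j^+]$ is attained at an interior point $z_j$, and $f'(z_j)=0$. Put $M_j=\sup_{I_j^*}|f''|$. Since $n\delta\ge C_0$, lemma 3(a) applies to the interval of length $d$ centred at $z_j$. It yields
$$\sup_{I_j}f_-\le-f(z_j)\le M_jd^2+C\beta_jd^{-r-1/2}.$$

Split the critical indices into residue classes modulo $6$. If $j'<j$ are consecutive in a class, then $f''$ has integral zero over $[z_{j'},z_j]$. So $M_j$ is at most the variation of $f''$ on $[z_{j'},j+2]$. For the first index of a class we use $[0,j+2]$, since $f''=0$ near $0$. Within a class, each point lies in at most two of these intervals. Hence $\sum_{j\text{ critical}}M_j\le12\operatorname{TV}(f'')$, and (16) gives
$$\sum_j\sup_{I_j}f_-^2\le CB^2d^{-2r-1}. \tag{17}$$
For $r=k-1$ this says that $H^2\le CB^2d^{1-2k}$.

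For $r=k$ let $d\le s\le1$. The subset of $I_j$ where $\pi_j^{(r)}<-C\beta_js^{-r-1/2}$ consists of at most $2k$ intervals. If $C$ is large, each has length at most $s$, by (11) and lemma 3(a). Using (11) once more, we see that $f_-\le C\beta_js^{-r-1/2}$ on $I_j$ outside a set of measure $2ks$. Integrating the decreasing rearrangement of $f_-$ gives
$$\eta_j\le C\big(d\sup_{I_j}f_-+\beta_jd^{1/2-r}\big).$$
With (17), we again get $H^2\le CB^2d^{1-2k}$. As $1/d\le\max(1,\ell/\delta)$, division by $N$ proves the lemma. ∎

*Proof of lemma 2.* The use of a smooth function that just violates the constraint goes back to counterexamples in polynomial approximation; see Shvedov (1981) and Kopotun *et al.* (2011).

Write $y=x-1/2$ and $U=[1/8,1/4]$. Fix a smooth $G$ such that $G^{(r)}$ is nonnegative, vanishes near $0$ and $1$, equals $y^2$ for $|y|\le1/8$, and equals $1$ on $U$. Fix a smooth $\zeta$ with values in $[0,1]$, equal to $1$ on $[-1/2,1/2]$ and supported in $(-1,1)$. Put
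$$\Psi_s=\zeta(y/s)\,y^r/r!,\qquad g_0=G-\delta^2\Psi_{1/8},\qquad q_s=g_0+\delta^2\Psi_s .$$
Then $|\Psi_s^{(r)}|\le C$, and $\Psi_s^{(r)}=1$ for $|y|\le s/2$. The function $f=g_0^{(r)}$ equals $y^2-\delta^2$ for $|y|\le1/16$ and is nonnegative elsewhere. So there is a constant $C_2$ such that $q_s\in\mathcal C_r$ for $C_2\delta\le s\le1/16$. For these $s$,
$$\|q_s-g_0\|_\mu\le C\delta^2s^{r+1/2}=C\lambda(s/\delta)^{r+1/2}\qquad\text{if }\mu\le s^{2k}. \tag{18}$$

Take $m_0=q_{C_2\delta}$, so that $\|m_0-g_0\|_n\le C\lambda$. By (3) and integration by parts,
$$\langle S_\mu m_0-g_0,w\rangle_\mu=\langle m_0-g_0,w\rangle_n-(-1)^k\mu\int g_0^{(2k)}w .$$
By (4) this is at most $C(\lambda+\mu^{1/2}n^{-k})\|w\|_\mu\le C\lambda\|w\|_\mu$. This proves (6).

For (7), put $v=P_\mu g_0-g_0$ and $s=\theta\ell$, where $\theta$ is a small constant. We may assume $s\ge2\delta$.

Suppose that $r<k$. By (18), $\|v\|_\mu\le C\delta^2\ell^{r+1/2}$. The constraint at $x=1/2$, Sobolev's inequality on an interval of length $s$, and (4) give
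$$\delta^2\le v^{(r)}(1/2)\le Cs^{-r-1/2}(\|v\|_n+s^k\|v^{(k)}\|)\le Cs^{-r-1/2}\|v\|_n+C\theta^{k-r-1/2}\delta^2 .$$
For small $\theta$ this is (7).

Suppose that $r=k$. Choose $\kappa$, supported where $\ell/2\le y\le\ell$, with $|\kappa|\le C\delta^3/\ell$ and with the same moments of order less than $k$ as $f_-$. Let $w$ be the $k$-fold integral of $f_--\kappa$. It vanishes for $|y|>\ell$ and is bounded by $C\delta^3\ell^{k-1}$, and $g_0+w\in\mathcal C_k$. Hence
$$\|v\|_\mu^2\le\|w\|_\mu^2\le\mu\|f_-\|^2+C\delta^6\ell^{2k-1}.$$
Since $v^{(k)}\ge f_-$ where $f<0$, it follows that
$$\|v^{(k)}-f_-\|^2\le\|v^{(k)}\|^2-\|f_-\|^2\le C\delta^6/\ell .$$
For small $\theta$ we obtain
$$\delta^3\le\tfrac43\delta^3-C\theta^{1/2}\delta^3\le\int v^{(k)}\zeta(y/s)\le Cs^{1/2-k}\|v\| .$$
Thus $\|v\|\ge c\lambda(\ell/\delta)^{k-1/2}$. As $n^{-k}\|v^{(k)}\|\le C\delta^{k+5/2}=C\lambda$, (4) gives (7). ∎

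*Proof of corollary 1.* Theorem 1 covers $1\le\nu\le n/C_0$. For $\lambda>1$, (5) gives $R^S(1,m_0)\le CR^S(\lambda,m_0)$. For $\nu>n/C_0$ it gives $R^S(\lambda,m_0)\ge c\sigma^2$, while always $R^{CS}(\mu,m_0)\le2b^{CS}(\mu)^2+2\sigma^2$.

It remains to see that $b^{CS}(\mu)\to0$ as $\mu\to0$. This holds because $m_0$ can be approximated at the design points by smooth members of $\mathcal C_r$. For $r\le1$ one interpolates. For $r\ge2$ one continues $m_0$ beyond $[x_1,x_n]$ by Taylor polynomials of degree $r-1$ and mollifies. ∎

*Proof of proposition 1.* The two functions
$$y\mapsto\max_{m\in\mathcal H_k\cap\mathcal C_r}\{2\langle y,m\rangle_n-\|m\|_\lambda^2\},\qquad y\mapsto\|S_\lambda y-P_\lambda S_\lambda y\|_\lambda^2$$
are convex. Their gradients for $\langle\cdot,\cdot\rangle_n$ are the vectors of fitted values $2P_\lambda S_\lambda y$ and $2(S_\lambda y-P_\lambda S_\lambda y)$. So the Jacobian $D$ of the Lipschitz map $y\mapsto P_\lambda S_\lambda y$ is almost everywhere symmetric, with $0\le D\le S_\lambda$. By the Gaussian Poincaré inequality, the left side of the claim is at most $\sigma^2n^{-1}E\operatorname{tr}D^2\le\sigma^2n^{-1}\operatorname{tr}S_\lambda^2$, which is the right side. ∎

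*Proof of proposition 2.* Here constants may also depend on $m_0$, $\sigma$ and the sequence $\lambda$. Take $\lfloor1/(2h)\rfloor$ translates $\zeta_j$ of $\zeta(\cdot/h)$ with disjoint supports in $(0,1)$. Put $w_j=(-1)^k\zeta_j^{(k)}$ and $L_j(m)=\int m^{(k)}\zeta_j=\int mw_j$. The $w_j$ are orthogonal, and $\|w_j\|^2$ is of order $h^{1-2k}$.

Let $z_j$ represent $L_j$ for $\langle\cdot,\cdot\rangle_\lambda$. By (4), $\|z_j\|_\lambda\le C\|w_j\|$. Integration by parts and (4) give
$$\|w_j\|^2=\langle z_j,w_j\rangle_\lambda\le C\|w_j\|\{\|z_j\|_n+(nh)^{-k}\|w_j\|\}.$$
Hence $L_j(\hat m^S_\lambda)=\langle Y,z_j\rangle_n$ has variance at least $ch^{1-2k}/n\ge ch^2$. The means satisfy $\sum L_j(S_\lambda m_0)^2\le ChJ(m_0)$, so at least half of them are bounded by $Ch$.

The number of $j$ with $L_j(\hat m^S_\lambda)\le-h$ thus has mean at least $c/h$, and it is at most $1/h$. It therefore exceeds $c/(2h)$ with probability at least $c/2$. On this event $L_j(\hat m^{CS}_\lambda)\ge0$ and Bessel's inequality give $\|\hat m^{CS}_\lambda-\hat m^S_\lambda\|\ge ch^k$. Finally,
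$$\|\hat m^{CS}_\lambda-\hat m^S_\lambda\|_\lambda\le\|m_0-\hat m^S_\lambda\|_\lambda=O_P(h^k),$$
so (4) transfers the lower bound to $\|\cdot\|_n$. ∎

*Proof of theorem 2.* Both estimates are equivariant under multiplication of the data by a positive number. We may therefore assume $\sigma^2=nh^{4k+1}\le1$. Take $m_0=q_{C_2\delta}$ from lemma 2. Its derivatives of orders $0,\dots,r+2$ are bounded by $C$, which gives the last assertion of the theorem. By (5) and (6), $R^S(\lambda,m_0)\le C\lambda^2$.

In this proof $\ell$ is fixed and $\mu$ varies freely. For a large constant $C_3$ put
$$\ell=C_3\delta(h/\delta)^{1/(\alpha+1)},\qquad a^2=\frac{\sigma^2}{n\ell}=C_3^{-1}\lambda^2\nu^{\gamma^*}=C_3^{-\alpha-1}\lambda^2(\ell/\delta)^\alpha .$$
Write $\Delta=\hat m^{CS}_\mu-m_0$. We show that $\|\Delta\|_n\ge ca$ for all $\mu$ on the intersection of four events. Each has probability at least $0.9$, and none depends on $\mu$. Terms $o(\cdot)$ refer to $\nu\to\infty$ and are uniform in $n$.

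*Large weights.* By Markov's inequality, on a first event $\|S_\mu\epsilon\|_\mu\le Ca$ for $\mu=\ell^{2k}$, and hence for all $\mu\ge\ell^{2k}$. For these $\mu$, (5), (8) and the monotonicity of $b^{CS}$ give
$$\|\Delta\|_n\ge(cC_3^{(\alpha+1)/2}-C)a\ge a$$
if $C_3$ is large. This fixes $C_3$.

*Small weights.* Let $\mu\le\ell^{2k}$. Choose $\lfloor1/(8\ell)\rfloor$ disjoint intervals $T=[t,t+\ell)$ in $U$. On $T$, let $w_T$ be the residual of $\{(x-t)/\ell\}^{2k}$ after a least squares fit, at the design points of $T$, by polynomials of degree less than $2k$. Put $w_T=0$ elsewhere. By equivalence of norms, $|w_T|\le C$ and $\|w_T\|_n^2\ge c\ell$.

Let $\psi_T$ be the $2k$-fold integral of the measure with masses $\ell^{r-2k}w_T(x_i)/n$ at the $x_i$. It vanishes outside $T$, and
$$|\psi_T^{(i)}|\le C\ell^{r-i}\quad(i<2k),\qquad \int\psi_T=\ell^r\|w_T\|_n^2/(2k)!\ge c\ell^{r+1}.$$
Thus $\psi_T\ge c\ell^r$ on an interval of length $c\ell$, and $\|\psi_T\|_n^2\ge c\ell^{2r+1}$.

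Put $\psi=c\sum_T\operatorname{sign}(\langle\epsilon,\psi_T\rangle_n)\psi_T$, with $c$ so small that $|\psi^{(r)}|\le1$. The variables $\langle\epsilon,\psi_T\rangle_n$ are independent and Gaussian, with standard deviations at least $ca\ell^{r+1}$. So on a second event $\langle\epsilon,\psi\rangle_n\ge ca\ell^r$.

Since $q_\ell^{(r)}=1$ on $U$, we have $q_\ell+\psi\in\mathcal C_r$. Put $u=\hat m^{CS}_\mu-q_\ell$ and $D=\delta^2\ell^{r+1/2}\ge a$. The projection property (2), together with (3), (6) and (18), gives
$$\langle\hat m^S_\mu-\hat m^{CS}_\mu,\psi\rangle_\mu\le\langle\hat m^S_\mu-\hat m^{CS}_\mu,u\rangle_\mu
=\langle\epsilon,u\rangle_n+\langle S_\mu m_0-q_\ell,u\rangle_\mu-\|u\|_\mu^2\le\langle\epsilon,u\rangle_n+CD^2 .$$
Because $m_0^{(k)}$ is constant on $U$, the left side equals
$$\langle\epsilon,\psi\rangle_n-\langle\Delta,\psi\rangle_n-\mu\int\Delta^{(k)}\psi^{(k)} .$$
By integration by parts and the definition of $\psi_T$, the last two terms are bounded in absolute value by $C\ell^r\|\Delta\|_n$.

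On a third event, $\langle\epsilon,m_0-q_\ell\rangle_n\le C\sigma n^{-1/2}D\le CD^2$. As $\alpha\ge2r-1$, we have $a\ge c\delta^3\ell^{r-1/2}$, and so $D^2=o(a\ell^r)$. Altogether,
$$ca\ell^r\le C\ell^r\|\Delta\|_n+\langle\epsilon,\Delta\rangle_n .$$
It now suffices to show that on a fourth event, for all $\mu$,
$$\langle\epsilon,\Delta\rangle_n\le C\ell^r\|\Delta\|_n+o(a\ell^r). \tag{19}$$

*Proof of (19).* For $r=0$ this follows from the Cauchy–Schwarz inequality and $\sigma\le1$.

Let $r\ge1$. Partition $[C/n,1-C/n]$ into intervals $V$ of length at most $\delta$ that shrink geometrically towards the end points, down to a large multiple of $1/n$. Do this so that the concentric doubled intervals $V^*$ lie in $[0,1]$ and have bounded overlap. There are $O(1/\delta+\log n)=O(1/\delta)$ intervals.

Since $m_0^{(r)}\le C$, lemma 3(b) with $N=1$ bounds both the supremum and the variation of $\Delta$ on $V$ by
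$$C(|V|^{-1/2}|\Delta|_{V^*}+|V|^r).$$
For the variation when $r=1$, we use that $\Delta(x)+Cx$ is nondecreasing. Summation by parts gives
$$\frac1n\sum_{x_i\in V}\epsilon_i\Delta(x_i)\le CZ_V\big(|\Delta|_{V^*}+|V|^{r+1/2}\big),$$
where $n|V|^{1/2}Z_V$ is the largest absolute partial sum of the errors in $V$. By Doob's inequality, $EZ_V^2\le C\sigma^2/n$.

Sum over $V$ and over the $O(1)$ remaining design points, and apply the Cauchy–Schwarz and Markov inequalities. With probability at least $0.9$, for all $\mu$,
$$\langle\epsilon,\Delta\rangle_n\le C\sigma(n\delta)^{-1/2}(\|\Delta\|_n+\delta^r)=Ca(\ell/\delta)^{1/2}(\|\Delta\|_n+\delta^r).$$
Here $a(\ell/\delta)^{1/2}\le D(\ell/\delta)^{1/2}\le\ell^r$, and $a(\ell/\delta)^{1/2}\delta^r=a\ell^r(\delta/\ell)^{r-1/2}=o(a\ell^r)$. This is (19). ∎

*Proof of theorem 3.* Here $\gamma'=0$ and $\alpha=2k-1$. Let $g=S_\lambda m_0$ and $\mu=\ell^{2k}$ with $\delta\le\ell\le h$. Lemma 1 gives
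$$\|P_\mu g-g\|_n^2\le Cb(\lambda)^2(\ell/\delta)^{2k-1}. \tag{20}$$

For (i), equation (3) shows that $\langle S_\mu m_0-g,w\rangle_\mu=(1-\mu/\lambda)\langle m_0-g,w\rangle_n$. Hence $\|S_\mu m_0-g\|_\mu\le b(\lambda)$, and $b^{CS}(\mu)\le2b(\lambda)+\|P_\mu g-g\|_n$. By (5) and (20),
$$R^{CS}(\mu,m_0)\le C\{(\ell/\delta)^{2k-1}+h/\ell\}R^S(\lambda,m_0).$$
For $\ell=\delta(h/\delta)^{1/(2k)}$, both terms in braces equal $\nu^{\gamma^*}$.

For (ii), note that $\|P_\mu\hat m^S_\lambda-P_\mu g\|_n\le\|S_\lambda\epsilon\|_\mu\le\|S_\lambda\epsilon\|_\lambda$. With (20) this gives the upper bound. For the function of lemma 2, (6) gives $\|P_\mu g-P_\mu g_0\|_n\le\|g-g_0\|_\lambda\le C\lambda$. So by (7), $\|P_\mu g-m_0\|_n^2\ge c\lambda^2(\ell/\delta)^{2k-1}$ when $\ell\ge C_0\delta$, whereas $b(\lambda)\le C\lambda$. Replacing $m_0$ by $Mm_0$ and letting $M\to\infty$ gives the lower bound. ∎
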